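# Recursive Means on Uniformly Smooth Busemann Spaces: A Law of Large Numbers without Triangle Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract** The recursive mean of a data stream moves a fraction $1/k$ of the way along the geodesic to the $k$-th sample. We prove its law of large numbers on every complete Busemann space that is uniformly smooth. This four-point condition holds in all Hadamard spaces and has its usual meaning in Banach spaces. Every distribution with separable support and finite first moment then has a unique barycenter defined by a metric first-order condition. The recursive mean converges to it along every sequence whose empirical measures converge to the distribution in the $1$-Wasserstein distance. For independent samples we obtain a dimension-free deviation bound for bounded data and, under power-type smoothness, a moment bound with the optimal exponent. Smoothness is also necessary for a uniform law over a class of Busemann spaces defined by a sufficiently large bound on the modulus of smoothness. The method further gives a Lie–Trotter formula on any complete uniformly smooth metric space, for quasi-contractive semigroups whose speed is bounded on bounded sets.

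**Key words:** Inductive mean, Busemann space, uniform smoothness, law of large numbers, product formula

## 1 Introduction

Matrices, tensor fields and phylogenetic trees carry many natural distances, and only a few of them are Riemannian or CAT(0). Many of the others still have computable geodesics, which is enough to average a stream of data. Write $x\#_t y$ for the point at parameter $t$ on the geodesic from $x$ to $y$, and put

$$m_1=x_1,\qquad m_k=m_{k-1}\#_{1/k}\,x_k. \tag{1}$$

In a normed space this is the sample average. In a curved space it depends on the order of the samples, and its convergence needs proof.

Cheng, Ho, Salehian and Vemuri [1] showed that on a Hadamard manifold, $m_k$ estimates the Fréchet mean with mean squared error at most $\mathbf{Var}(x)/k$. Sturm [2] had proved this for all Hadamard spaces, that is, complete CAT(0) spaces. The authors of [1] view the result as a geometric law of large numbers. They suggest that their linearized proof, which combines a contraction with the vanishing of a cross term, should extend further.

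We ask which property of a space makes this law hold. Comparison with Euclidean triangles is too restrictive, since it already excludes $\ell^p$ for $p\ne2$. The natural setting is a Busemann space, where the distance is convex along geodesics. There the usual tools are missing. Tangent vectors cannot be added, and there is no evident candidate for the limit: even in $\ell^p$, the mean need not minimize the expected squared distance.

We show that smoothness of the distance replaces these tools. We measure it by a modulus $\omega(\delta)$ and call the space uniformly smooth if $\omega(0+)=0$. The space may branch, and it need not be locally compact. Our results are the following.

1. On a complete uniformly smooth Busemann space, (1) converges to a canonical barycenter whenever the empirical measures converge in the $1$-Wasserstein distance (Theorem 1).
2. If moreover $\omega(\delta)\le K\delta^{p-1}$ with $1<p\le2$, and the samples are i.i.d. with finite $p$-th moment, the $p$-th moment of the error is $O(k^{1-p})$, as in $\ell^p$. Bounded i.i.d. samples satisfy a deviation bound for every modulus (Theorem 2).
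3. Let $w$ be nondecreasing with $w(\delta)\ge128\delta$. The complete Busemann spaces with $\omega\le w$ obey a uniform law of large numbers if and only if $w(0+)=0$ (Corollary 1).

The main step is a rearrangement inequality. It shows that the order of many small moves has no first-order effect on the distance to a faraway point.

## 2 Algorithm and Convergence Analysis

By a *Busemann space* we mean a metric space $(X,d)$ with a chosen constant-speed geodesic $t\mapsto x\#_ty$, $t\in[0,1]$, for each pair of points. We require that subsegments of chosen geodesics are chosen geodesics, and that

$$d(x\#_ty,\;x'\#_ty')\le(1-t)\,d(x,x')+t\,d(y,y'). \tag{2}$$

This is a consistent convex bicombing in the sense of [3]. It includes the classical, uniquely geodesic Busemann spaces and all normed spaces. The distance to a point is convex along chosen geodesics, so balls are convex.

We write $\mathcal P_1(X)$ for the Borel probability measures that are concentrated on a separable set and have a finite first moment. The $1$-Wasserstein distance is $W_1$.

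### 2.1 The Estimator and the Modulus of Smoothness

Induction on (2) shows that the recursive means of two sequences satisfy

$$d(m_k,m_k')\le\frac1k\sum_{i=1}^k d(x_i,x_i'). \tag{3}$$

Define the *cross difference* of four points by

$$C(u,u';v,v')=d(u,v')+d(u',v)-d(u,v)-d(u',v').$$

**Definition.** The *modulus of smoothness* $\omega(\delta)$ of a metric space is the least nonnegative number such that

$$|C(u,u';v,v')|\le\omega(\delta)\,\min\{d(u,u'),\,d(v,v')\} \tag{4}$$

whenever there are points $x,y$ with $u,u'$ within $\delta\,d(x,y)$ of $x$ and $v,v'$ within $\delta\,d(x,y)$ of $y$. The space is *uniformly smooth* if $\omega(\delta)\to0$ as $\delta\to0$.

The function $\omega$ is nondecreasing, is at most $2$, and is unchanged by rescaling the metric. The cross difference changes sign when $u$ and $u'$ are exchanged, and it is symmetric in the two pairs. To prove (4) it therefore suffices to bound $C$ from above by $\omega(\delta)\,d(u,u')$.

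We call $b$ a *barycenter* of $\mu\in\mathcal P_1(X)$ if

$$\int d(b\#_ta,\;y)\,d\mu(a)\ \ge\ d(b,y)\qquad\text{for all }y\in X,\ t\in[0,1]. \tag{5}$$

Thus a step from $b$ toward a random sample does not, on average, approach any point. This condition replaces the equation $\int\mathbf{Log}_b(a)\,d\mu(a)=0$ used in [1].

### 2.2 Examples, Including $\mathbb P(n)$

For a normed space $E$, let

$$\rho_E(\delta)=\sup\left\{\tfrac12(\|e+\zeta\|+\|e-\zeta\|)-1:\ \|e\|=1,\ \|\zeta\|\le\delta\right\}$$

be the classical modulus of smoothness. For $\ell^p$ and the Schatten $p$-classes, $\rho_E(\delta)\le\delta^p/p$ if $1<p\le2$, and $\rho_E(\delta)\le(p-1)\delta^2/2$ if $p\ge2$ [4].

Give the space $\mathbb P(n)$ of positive definite matrices the metric $\|\log(A^{-1/2}BA^{-1/2})\|_p$. The weighted geometric means are geodesics satisfying (2), and $d(e^H,e^V)\ge\|H-V\|_p$ for symmetric $H,V$ [5].

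An *orthant space* is the set of $x\in[0,\infty)^V$ whose support is a face of a given flag simplicial complex on a finite set $V$. The space of phylogenetic trees [6] is an example. Orthant spaces are CAT(0) cube complexes. By [7], their $\ell^p$ length metrics are uniquely geodesic and satisfy (2) for $1<p<\infty$.

**Proposition 1.** *Let $1<p<\infty$ and $q=\min(p,2)$.*

*(a) In a normed space, $2\rho_E(\delta)/\delta\le\omega(\delta)\le\rho_E(8\delta)/\delta$ for $\delta\le1/4$.*

*(b) In a Hadamard space, $\omega(\delta)\le32\delta$.*

*(c) In $\mathbb P(n)$ with the Schatten $p$-metric, $\omega(\delta)\le K\delta^{q-1}$, where $K$ depends only on $p$.*

*(d) In an orthant space with the $\ell^p$ length metric, $\omega(\delta)\le K\delta^{q-1}$, where $K$ depends only on $p$ and the number of orthants.*

The proof is in the Appendix. In (d) the parametrized geodesics generally depend on $p$, so the estimator itself differs from the one in Sturm's theorem.

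### 2.3 Convergence Analysis

We first compare two chains whose steps are matched in an arbitrary order.

**Proposition 2.** *Let $u_0,\dots,u_n$ and $v_0,\dots,v_n$ be points of any metric space. Suppose that $\sum_i d(u_{i-1},u_i)$ and $\sum_j d(v_{j-1},v_j)$ are at most $r$, and that $r\le\delta\,d(u_0,v_0)$. Then for every permutation $\pi$ of $\{1,\dots,n\}$,*

$$d(u_n,v_n)-d(u_0,v_0)\le\sum_{i=1}^n\big[d(u_i,v_{\pi(i)})-d(u_{i-1},v_{\pi(i)-1})\big]+2r\,\omega(\delta).$$

*Proof.* With $j=\pi(i)$, the $i$-th summand equals

$$\big[d(u_i,v_{j-1})-d(u_{i-1},v_{j-1})\big]+\big[d(u_i,v_j)-d(u_i,v_{j-1})\big].$$

Apply (4) with centers $u_0,v_0$. Replacing $v_{j-1}$ by $v_0$ in the first bracket changes it by at most $\omega(\delta)\,d(u_{i-1},u_i)$. Replacing $u_i$ by $u_n$ in the second changes it by at most $\omega(\delta)\,d(v_{j-1},v_j)$. The new first brackets sum to $d(u_n,v_0)-d(u_0,v_0)$, and the new second brackets sum to $d(u_n,v_n)-d(u_n,v_0)$. ∎

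Now let $(S^a_t)_{t\ge0}$, for $a$ in a finite set $A$, be semigroups of maps of a metric space with

$$d(S^a_ty,S^a_ty')\le e^{\lambda t}d(y,y'). \tag{6}$$

A *schedule* is a piecewise constant function from a time interval to $A$. A path *follows* it if the path evolves by $S^a$ while the schedule equals $a$.

**Lemma 1.** *Let $y(\cdot),y'(\cdot)$ follow schedules on $[0,\tau]$ that spend total times $\tau_a,\tau_a'$ on each $a$. Put $s=\sum_a|\tau_a-\tau_a'|$ and $d_0=d(y(0),y'(0))$. Suppose every path following a schedule on $[0,\tau]$ from either starting point is $L$-Lipschitz. Then for every $\delta>0$,*

$$d(y(\tau),y'(\tau))\le\max\Big\{(1+\lambda\tau)d_0+2|\lambda|L\tau^2+2L\tau\omega(\delta),\ \ \frac{L\tau}{\delta}+2L\tau\Big\}+2Ls\,e^{|\lambda|\tau}.$$

*Proof.* We can make the total times agree by changing one schedule on finitely many intervals of total length at most $s$. On those intervals the old and new paths separate at speed at most $2L$, and elsewhere (6) applies. The endpoint therefore moves by at most $2Ls\,e^{|\lambda|\tau}$, and we may assume $s=0$.

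If $d_0<L\tau/\delta$, the triangle inequality gives the second bound. Otherwise, cut both schedules into pieces that a permutation matches in label and in duration $t_i$. Apply Proposition 2 to the endpoints of the pieces, with $r=L\tau$. By (6), the $i$-th summand is at most

$$(e^{\lambda t_i}-1)\,d(u_{i-1},v_{\pi(i)-1}),$$

and this distance is within $2L\tau$ of $d_0$. As the pieces are refined, the upper limit of the sum is at most $\lambda\tau d_0+2|\lambda|L\tau^2$. ∎

**Theorem 1.** *Let $X$ be a complete uniformly smooth Busemann space. Every $\mu\in\mathcal P_1(X)$ has a unique barycenter $b(\mu)$, and*

$$d(b(\mu),b(\nu))\le W_1(\mu,\nu).$$

*If $\frac1k\sum_{i\le k}\delta_{x_i}\to\mu$ in $W_1$, then $m_k\to b(\mu)$. In particular, $m_k\to b(\mu)$ almost surely for every i.i.d. or stationary ergodic sequence with marginal $\mu$.*

*Proof.* **Step 1: finitely many values.** Let $(x_k)$ and $(x_k')$ take values in a finite set $A$ of diameter $D$, with the same limiting frequencies $p_a$. Put

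$$S^a_ty=y\#_{1-e^{-t}}\,a.$$

These are semigroups satisfying (6) with $\lambda=-1$. They preserve the convex set of points within $D$ of every $a\in A$, and on that set their speed is at most $D$.

Let $\alpha$ be the schedule equal to $x_k$ on $(\log(k-1),\log k]$, and let $y(\cdot)$ follow it from $x_1$. Then $y(\log k)=m_k$. Define $y'(\cdot)$ in the same way. The frequency assumption gives

$$\int_0^t\mathbf 1_{\{\alpha(u)=a\}}\,e^u\,du=p_ae^t+o(e^t).$$

Integration by parts shows that, for fixed $\tau\in(0,1)$, the time spent on $a$ during $[t-\tau,t]$ tends to $p_a\tau$.

Let $\Lambda=\limsup_{t,t'\to\infty}d(y(t),y'(t'))$, where $t$ and $t'$ tend to infinity independently. Apply Lemma 1 to the intervals $[t-\tau,t]$ and $[t'-\tau,t']$. Since $s\to0$,

$$\Lambda\le\max\big\{(1-\tau)\Lambda+2D\tau^2+2D\tau\omega(\delta),\ \ D\tau/\delta+2D\tau\big\}.$$

Hence $\Lambda\le2D\tau+\max\{2D\omega(\delta),\,D\tau/\delta\}$. Let $\tau\to0$ and then $\delta\to0$. We obtain $d(m_k,m_l')\to0$ as $k,l\to\infty$.

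**Step 2: general sequences.** Suppose the empirical measures of both sequences converge to $\mu$ in $W_1$. Fix $\varepsilon>0$ and a point $o$. Choose finitely many balls of radius at most $\varepsilon/2$, with $\mu$-null boundaries, such that the $\mu$-integral of $d(\cdot,o)$ outside their union is at most $\varepsilon/2$. Let $Q(a)$ be the center of the first ball containing $a$, or $o$ if there is none.

Convergence in $W_1$ implies convergence of the integrals of $\mu$-almost everywhere continuous functions of at most linear growth. So $(Q(x_k))$ and $(Q(x_k'))$ have the same limiting frequencies, and for each of the two sequences

$$\frac1k\sum_{i\le k}d(x_i,Q(x_i))\to\int d(a,Q(a))\,d\mu(a)\le\varepsilon.$$

Step 1 and (3) give $\limsup_{k,l}d(m_k,m_l')\le2\varepsilon$. Thus $(m_k)$ is Cauchy, and its limit $b=b(\mu)$ depends only on $\mu$.

Almost every realization of a stationary ergodic sequence with marginal $\mu$ has empirical measures converging in $W_1$. This follows from Birkhoff's theorem, applied to $d(\cdot,o)$ and to a countable family of functions determining weak convergence on the support. So $b(\mu)$ is defined for every $\mu$. Applying (3) to i.i.d. pairs drawn from a coupling of $\mu$ and $\nu$ gives the Wasserstein bound.

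**Step 3: the limit satisfies (5).** Fix $y$ and $t>0$, and put

$$\varphi(w,a)=\frac{d(w\#_ta,y)-d(w,y)}{t}.$$

This function is $(2/t)$-Lipschitz in $w$ and $1$-Lipschitz in $a$. With $f_k=d(m_k,y)$, convexity gives

$$k(f_k-f_{k-1})\le\varphi(m_{k-1},x_k)\qquad\text{for }k\ge\max(2,1/t).$$

Since $f_k$ converges, summation by parts shows that the Cesàro averages of the left side tend to $0$. Those of the right side tend to $\int\varphi(b,a)\,d\mu(a)$. This integral is therefore nonnegative, which is (5).

**Step 4: uniqueness.** Suppose that $b\ne b'$ both satisfy (5). By (5) and (2),

$$\int\frac1t\,C(b,\,b\#_ta;\ b',\,b'\#_ta)\,d\mu(a)\ \ge\ d(b,b').$$

By (4), the integrand is bounded in absolute value by $2d(b,a)$, and it tends to $0$ for each $a$ as $t\to0$. Dominated convergence gives a contradiction. ∎

The theorem includes cyclic passes through a finite data set, in any order. By uniqueness of limits, $b(\mu)$ is the Bochner mean in a uniformly smooth Banach space. In a Hadamard space it is the Fréchet mean [2].

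### 2.4 Rates of Convergence

With (5) available, we can follow the pattern of the induction in [1]. The cross term now has nonpositive conditional expectation.

**Theorem 2.** *Let $X$ be a complete uniformly smooth Busemann space. Let $x_1,x_2,\dots$ be i.i.d. with law $\mu\in\mathcal P_1(X)$, and let $b=b(\mu)$.*

*(a) If the support of $\mu$ has diameter at most $D$, then for all $\delta\in(0,1]$ and $u>0$,*

$$\mathbf{Pr}\Big\{d(m_k,b)>D\Big(\omega(\delta)+\frac2{k\delta}+u\Big)\Big\}\le2e^{-ku^2/8}.$$

*(b) Suppose $1<p\le2$, $\omega(\delta)\le K\delta^{p-1}$ for all $\delta>0$, and $\sigma^p=\mathbf E\,d(x_1,b)^p<\infty$. Then*

$$\mathbf E\,d(m_k,b)^p\le(4K+2)\,\frac{\sigma^p}{k^{p-1}}.$$

*Proof.* Put $R_0=0$, $R_k=k\,d(m_k,b)$ and $r_k=d(x_k,b)$. By (2),

$$R_k\le R_{k-1}+r_k. \tag{7}$$

For $k\ge2$ define

$$b_k=b\#_{1/k}x_k,\qquad \xi_k=k\big[d(m_{k-1},b)-d(m_{k-1},b_k)\big],\qquad \ell_k=\max\{r_k,\,d(m_{k-1},x_k)\},$$

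and put $\xi_1=0$. Then $|\xi_k|\le r_k$, and (5) gives $\mathbf E[\xi_k\mid x_1,\dots,x_{k-1}]\le0$. By the definition of $C$,

$$d(m_k,b)=d(m_k,b_k)+\xi_k/k+C(m_{k-1},m_k;\,b,b_k).$$

The first term on the right is at most $R_{k-1}/k$ by (2). Bound the last term by (4), with centers $m_{k-1}$ and $b$. Whenever $R_{k-1}>0$, this gives

$$R_k\le R_{k-1}+\xi_k+r_k\,\omega(\ell_k/R_{k-1}). \tag{8}$$

(a) By (3), each $m_i$, and hence $b$, is within $D$ of every point of the support. So $r_i\le\ell_i\le D$.

Let $j$ be the last index in $\{0,\dots,k\}$ with $R_j\le D/\delta$. If $j<k$, then (7) gives $R_{j+1}\le2D/\delta$, and we use (8) at all later steps. Let $M_i$ be the martingale obtained by summing the conditionally centered $\xi_i$. In all cases,

$$R_k\le2D/\delta+kD\,\omega(\delta)+M_k-\min_{i\le k}M_i.$$

Conditionally on the past, each increment of $M$ lies in an interval of length $2D$. By the maximal Azuma–Hoeffding inequality, each of $M_k$ and $-\min_iM_i$ exceeds $kDu/2$ with probability at most $e^{-ku^2/8}$.

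(b) We use the scalar inequality

$$|R+\zeta|^p\le R^p+pR^{p-1}\zeta+2|\zeta|^p\qquad(R\ge0).$$

If $R_{k-1}>0$, take $\zeta=\min\{r_k,\ \xi_k+r_k\omega(\ell_k/R_{k-1})\}$. Then $|\zeta|\le r_k$, and (7) and (8) give

$$R_k^p\le R_{k-1}^p+pR_{k-1}^{p-1}\xi_k+pK\,r_k\ell_k^{p-1}+2r_k^p.$$

By (7), this also holds when $R_{k-1}=0$.

The second term on the right has nonpositive expectation. By (3), $d(m_{k-1},b)$ has $L^p$ norm at most $\sigma$, so $\ell_k$ has $L^p$ norm at most $2\sigma$. Hölder's inequality gives $\mathbf E\,r_k\ell_k^{p-1}\le2\sigma^p$. Hence $\mathbf ER_k^p\le\mathbf ER_{k-1}^p+(4K+2)\sigma^p$, and the claim follows from $\mathbf ER_1^p=\sigma^p$. ∎

The exponent in (b) is optimal. Sample uniformly from $N$ coordinate vectors of $\ell^p$. As $N\to\infty$ with $k$ fixed, $\sigma\to1$ and $\mathbf E\|m_k-b\|_p^p\to k^{1-p}$.

## 3 Related Work

The closest results are Sturm's law of large numbers [2] and its deterministic counterpart for cyclic sampling, proved by Holbrook for matrices [8] and extended to Hadamard spaces in [9, 10]. In Hadamard spaces there are also an ergodic theorem for Kronecker systems [11], concentration bounds [12] and a quantitative $L^1$ strong law [13]. Ohta and Pálfia treat Alexandrov spaces [14], and Boukhateb, Brunel and Stromme treat large CAT($\kappa$) domains [15]. These works rest on comparison with a surface of constant curvature, and their limit minimizes a potential.

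Outside that setting, Lim and Pálfia [16] proved the strong law for positive operators in the Thompson metric, using the Karcher equation and Taylor expansion. Like the strong law in an arbitrary Banach space, their theorem uses linear structure and needs no smoothness of the norm. Theorem 1 does not contain either result.

Es-Sahib and Heinich [17] and Navas [18] constructed contractive barycenters on Busemann spaces. Their limit theorems concern barycenters of empirical measures, which are themselves defined by limiting procedures, and not the recursion (1). Condition (5) is related to the convex barycenters of Émery and Mokobodzki [19].

Several of our ideas have precedents. Small cross differences appear at large scales in the theory of bolic and strongly bolic spaces [20, 21], and Haettel, Hoda and Petyt [7] prove strong bolicity for suitable piecewise normed complexes. Schötz [22] uses quadruple inequalities to obtain rates for minimizers of Fréchet functions. The passage from (8) to Theorem 2 adapts standard martingale arguments from smooth Banach spaces [23, 24].

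The role of smoothness in nonlinear product formulas is classical in Banach spaces [25], and such formulas can fail in general [26]. Product formulas for gradient flows are known in CAT(0) and CAT(1) spaces [27, 28]. Theorem 4 below needs no linear structure, potential or curvature bound. In exchange, it assumes bounded speed on bounded sets.

## 4 Sharpness and a Further Application

### 4.1 Smoothness Is Necessary for a Uniform Law

An arbitrarily small failure of smoothness can delay convergence for an arbitrarily long time, even with three data points.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1]$ and every $N\ge1$, there are a complete, locally compact, uniquely geodesic Busemann space $Z$ with $\omega(\delta)\le64\delta+\eta$, a point $z_*\in Z$, and three points at mutual distances at most $4$, such that:*

*(i) for i.i.d. uniform samples from the three points, $m_k\to z_*$ almost surely;*

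*(ii) for every sequence of these points, $d(m_k,z_*)\ge c\eta$ for all $k\le N$.*

We first describe the space. Let $e_1,e_2,e_3\in\mathbb R^2$ be the unit vectors at angles $0$, $2\pi/3$ and $4\pi/3$. For $0<s<1$, let $Y$ be the solid triangle with corners $se_i$, together with the three legs $[se_i,e_i]$. With its length metric $d_Y$, this is a Hadamard space.

Fix $0<\varepsilon\le1/9$. For $v\in\mathbb R^2$ with argument $\theta$, put $g(v)=\varepsilon|v|\cos3\theta$. Let $G(y,y')=\int g(\dot\gamma)$, where $\gamma$ is the geodesic of $Y$ from $y$ to $y'$. Since $g$ is odd, $G$ is antisymmetric. For $z=(y,h)$ and $z'=(y',h')$ in $Z=Y\times\mathbb R$, define

$$T(z,z')=h'-h-G(y,y'),\qquad d(z,z')^2=d_Y(y,y')^2+\big(8\varepsilon\,d_Y(y,y')+|T(z,z')|\big)^2.$$

Let $z\#_tz'$ be the point over $y\#_ty'$ with $T(z,\,z\#_tz')=t\,T(z,z')$.

**Proposition 3.** *$Z$ is a complete, locally compact Busemann space, and these are its only geodesics. Moreover $d((y,0),(y',0))\le2d_Y(y,y')$, and $\omega(\delta)\le64\delta+c_0\varepsilon$ for an absolute constant $c_0\ge9$.*

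The proof is in the Appendix.

*Proof of Theorem 3.* Take $\varepsilon=\eta/c_0$, $s=1/(24N)$, $a_i=(e_i,0)$ and $z_*=(0,0)$. Note that $G(0,e_i)=\varepsilon$. Write $m_k=(y_k,h_k)$.

(i) The sequence $y_k$ is the recursive mean in $Y$. By Theorem 1 and rotational symmetry, $y_k\to0$ almost surely. So eventually every step is a straight segment inside the triangle. If $x_k=a_i$, the step has length $(1+o(1))/k$ and direction $e_i+o(1)$. Therefore

$$h_k-h_{k-1}=G(y_{k-1},y_k)+\frac{T(m_{k-1},x_k)}k=\frac{\varepsilon+o(1)}k+\frac{-h_{k-1}-\varepsilon+o(1)}k.$$

Thus $kh_k=(k-1)h_{k-1}+o(1)$, and $h_k\to0$.

(ii) Put $f(z)=T(z_*,z)+\varepsilon$, so that $f(a_i)=0$. For any $z,z'$,

$$f(z')-f(z)-T(z,z')=G(0,y)+G(y,y')+G(y',0).$$

On the right, the contributions of the legs cancel. What remains comes from three segments in the triangle and has absolute value at most $6\varepsilon s$. Using this with $z'=a_i$ and with $z'=z\#_ta_i$ gives

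$$|f(z\#_ta_i)|\le(1-t)|f(z)|+12\varepsilon s.$$

Hence $|f(m_k)|\le12k\varepsilon s\le\varepsilon/2$ for $k\le N$. It follows that $d(z_*,m_k)\ge|T(z_*,m_k)|\ge\varepsilon/2$. ∎

Say that a class of spaces obeys a *uniform law of large numbers* if $\sup\mathbf E\,d(m_k,m_l)\to0$ as $k\to\infty$. The supremum is over $l\ge k$, over spaces in the class, and over i.i.d. samples with a law in $\mathcal P_1$ whose support has diameter at most $1$.

**Corollary 1.** *Let $w$ be nondecreasing, with $w(\delta)\ge128\delta$. The class of complete Busemann spaces with $\omega\le w$ obeys a uniform law of large numbers if and only if $w(0+)=0$.*

*Proof.* If $w(0+)=0$, integrating Theorem 2(a) gives $\mathbf E\,d(m_k,b)\le w(\delta)+2/(k\delta)+6/\sqrt k$ for all $\delta\in(0,1]$. Otherwise take $\eta=\min\{1,\,w(0+)/2\}$. Then $64\delta+\eta\le w(\delta)$, so the spaces of Theorem 3, rescaled by $1/4$, belong to the class. They keep the supremum at least $c\eta/4$ for every $k$. ∎

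The corollary concerns classes of spaces. An individual nonsmooth space, such as a normed plane with corners, can obey the law.

### 4.2 Application to Product Formulas

Lemma 1 uses no geodesics, so it also allows flows to be combined on spaces that have no tangent vectors.

**Theorem 4.** *Let $X$ be a complete uniformly smooth metric space. Let $S^1,\dots,S^N$ be semigroups satisfying (6), and suppose $\sup_{0<t\le1}d(S^a_ty,y)/t$ is bounded on bounded sets for each $a$. Then for every $t>0$, the limit*

$$\lim_{n\to\infty}\big(S^N_{t/n}\circ\cdots\circ S^1_{t/n}\big)^n\,y$$

*exists uniformly on bounded sets and does not depend on the order of the factors.*

*Proof.* We may assume $\lambda\ge0$. Fix a point $o$ and a bounded set of starting points. Since $d(S^a_uy,o)\le e^{\lambda u}d(y,o)+d(S^a_uo,o)$, all paths following schedules of duration $Nt$ stay in one bounded set. They are therefore $L$-Lipschitz for a common $L$.

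Compare the products with parameters $n$ and $n'$, each with any fixed order of factors. Cut $[0,Nt]$ into $J$ blocks of length $\tau$. In each block, both schedules spend time $\tau/N+o(1)$ on each label as $n,n'\to\infty$.

Let $d_j$ be the upper limit, as $n,n'\to\infty$, of the supremum over starting points of the distance between the two paths after $j$ blocks. Then $d_0=0$, and Lemma 1 gives

$$d_j\le\max\{(1+\lambda\tau)d_{j-1}+\tau\beta,\ \gamma\},$$

where $\beta=2\lambda L\tau+2L\omega(\delta)$ and $\gamma=L\tau/\delta+2L\tau$. Hence $d_J\le e^{\lambda Nt}(\gamma+Nt\beta)$. Let $J\to\infty$ and then $\delta\to0$. The products are uniformly Cauchy and have a common limit. ∎

## 5 Conclusions

On a complete geodesic space, convexity and uniform smoothness of the distance suffice for the law of large numbers of the recursive mean. Convexity contracts earlier errors, and smoothness makes the order of the samples asymptotically irrelevant. Together they determine the limit, and under power-type smoothness they give the rate familiar from Banach spaces. The examples of Section 4.1 show that a small defect of smoothness already rules out any uniform rate.

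## APPENDIX

### Proof of Proposition 1

We begin with a reduction valid in any Busemann space. Let $\gamma(t)=u\#_tv$ and $\gamma'(t)=u'\#_tv'$. For $0\le s\le t\le1$,

$$C(u,u';v,v')\le C(\gamma(s),\gamma'(s);\,\gamma(t),\gamma'(t)). \tag{9}$$

To see this, bound $d(u,v')$ along the route $u,\gamma(s),\gamma'(t),v'$, and bound $d(u',v)$ along the route $u',\gamma'(s),\gamma(t),v$.

Let $\omega^\circ(\delta)$ be the supremum of $C(u,u';v,v')/r$ over $r>0$ and configurations with $d(u,u'),d(v,v')\le r\le\delta\,d(u,v)$. We claim that

$$\omega(\delta)\le2\,\omega^\circ(8\delta)\qquad(\delta\le1/4). \tag{10}$$

Take points as in (4) with $r=d(u,u')>0$, and put $t=r/(2\delta\,d(x,y))\le1$. By (2), $d(\gamma(t),\gamma'(t))\le2r$. Since $d(u,v)\ge d(x,y)/2$, we also have $d(u,\gamma(t))\ge r/(4\delta)$. Now (9) with $s=0$ proves (10).

In (b), (c) and (d), the bound $\omega\le2$ handles large $\delta$.

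**(a)** For the lower bound, take $u=0$, $u'=\zeta$, $v=e$ and $v'=e+\zeta$.

For the upper bound, take a configuration from the definition of $\omega^\circ$, scaled so that $e=v-u$ has norm $1$. Let $J$ be a norming functional of $e$. For $\|\zeta\|\le r$, the inequality $\|e-\zeta\|\ge1-J(\zeta)$ gives

$$\|e+\zeta\|\le1+J(\zeta)+2\rho_E(r).$$

With $\zeta=u'-u$ and $\zeta'=v'-v$, we have $\|e+\zeta'-\zeta\|\ge1+J(\zeta'-\zeta)$, and therefore

$$C=\|e+\zeta'\|+\|e-\zeta\|-1-\|e+\zeta'-\zeta\|\le4\rho_E(r).$$

Since $\rho_E(r)/r$ is nondecreasing, $\omega^\circ(\delta)\le4\rho_E(\delta)/\delta$. Apply (10).

**(b)** By the CAT(0) four-point condition [29, II.1.11], the quadrilateral $u,v,v',u'$ has a planar counterpart with the same four sides and with diagonals at least as long. The counterpart's cross difference is at least as large. The Euclidean plane has $\rho(\delta)\le\delta^2/2$, so $\omega^\circ(\delta)\le2\delta$. Apply (10).

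**(c)** Let $\omega_E$ be the modulus (4) of the symmetric matrices under the Schatten norm. Take points as in (4) with $\delta\le1/4$, and put $f=d(\cdot,v')-d(\cdot,v)$. Then $C=f(u)-f(u')$.

Consider a point of the geodesic from $u$ to $u'$. It lies within $\delta\,d(x,y)$ of $x$, and by congruence invariance we may assume it is the identity. Write $v=e^V$ and $v'=e^{V'}$. Then

$$\|V-V'\|_p\le d(v,v')\le2\delta\,d(x,y)\le4\delta\|V\|_p.$$

The functions $d(e^{sH},e^V)\ge\|sH-V\|_p$ agree at $s=0$ and are differentiable there, so their derivatives agree. The same holds for $V'$. Thus the derivative of $f$ in direction $H$ is that of $\|sH-V'\|_p-\|sH-V\|_p$, whose absolute value is at most $\omega_E(4\delta)\|H\|_p$. Integrating along the geodesic gives $\omega(\delta)\le\omega_E(4\delta)$. Apply (a).

**(d)** Let $N$ be the number of orthants, and write $\rho=\rho_{\ell^p}$. The length metric dominates the ambient $\ell^p$ distance and equals it on each orthant. By uniqueness of geodesics, each orthant is convex.

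Take a configuration from the definition of $\omega^\circ(\delta)$, with $\delta\le1/4$. The preimages of an orthant under $\gamma$ and $\gamma'$ are closed intervals. So there is an interval $[s,t]$ of length at least $N^{-2}$ on which each geodesic stays in a single orthant. Both subsegments have length at least $d(u,v)/(2N^2)$.

Their midpoints are within $r$ of each other by (2). The coordinatewise minimum $o$ of the two midpoints lies in both orthants and is within $r$ of each midpoint. A detour through $o$ lengthens a subsegment of length $\ell$ by at most $\ell\,\rho(2r/\ell)$. Routing both diagonals on the right of (9) through $o$ gives

$$\omega^\circ(\delta)\le4\,\frac{\rho(4N^2\delta)}{4N^2\delta}.$$

Apply (10). ∎

### Proof of Proposition 3

**The metric.** Put $\kappa=8\varepsilon$ and $F(v)=\kappa|v|+g(v)$. The angular profile $\phi=\kappa+\varepsilon\cos3\theta$ satisfies $\phi+\phi''\ge0$, so $F$ is convex and positively homogeneous.

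Let $\ell(y,y')=\kappa\,d_Y(y,y')+G(y,y')$ be the $F$-length of the geodesic from $y$ to $y'$. Every path between these points passes, in order, through the corners that separate them. By convexity of $F$, the geodesic therefore minimizes $F$-length. Hence $\ell$ satisfies the triangle inequality, and so does

$$\chi(z,z')=\ell(y,y')-(h'-h)=\kappa\,d_Y(y,y')-T(z,z').$$

It follows that $d_1(z,z')=\max\{\chi(z,z'),\chi(z',z)\}=\kappa d_Y+|T|$ is a metric, and so is $d=(d_Y^2+d_1^2)^{1/2}$.

Let $d_0=(d_Y^2+(h'-h)^2)^{1/2}$ be the Hadamard product metric. Since $|G|\le\varepsilon d_Y$,

$$d_0\le d\le(1+9\varepsilon)\,d_0\le2d_0.$$

In particular, $Z$ is complete and locally compact.

**Geodesics.** Along $t\mapsto z\#_tz'$, both $d_Y$ and $T$ are proportional to the parameter difference. These curves are therefore constant-speed geodesics, and the family is closed under reversal and subsegments.

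Suppose a point $w$ divides $d(z,z')$ in the ratio $t:1-t$. By strict convexity of the Euclidean norm, it divides $d_Y$ and $d_1$ in that ratio. The first fact places $w$ over $y\#_ty'$, so $T(z,w)+T(w,z')=T(z,z')$. The second then forces $T(z,w)=tT(z,z')$. So geodesics are unique.

**Convexity.** Fix $a=(y_a,h_a)$ and $t\in[0,1]$. Let $Hz=a\#_tz$, and write $Hy=y_a\#_ty$ for the induced map of $Y$. By reversal and the triangle inequality, (2) follows once we know that $d(Hz,Hz')\le t\,d(z,z')$. This inequality holds for $d_Y$, so it suffices to prove it for $\chi$. Put

$$E(y,y')=\ell(y_a,y)+\ell(y,y')-\ell(y_a,y').$$

Then $\chi(z,z')=E(y,y')+\chi(a,z')-\chi(a,z)$, and $\chi(a,Hz)=t\chi(a,z)$. It remains to show that

$$E(Hy,Hy')\le t\,E(y,y'). \tag{11}$$

For any Lipschitz path $y(u)$ in $Y$,

$$E(y(0),y(1))\le\int_0^1\Big[F(\dot y)-\frac{d}{du}\ell(y_a,y(u))\Big]du, \tag{12}$$

with equality for a geodesic. Let $y(u)$ be the geodesic from $y$ to $y'\neq y$. We compare its integrand with that of $Hy(u)$.

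Split $[0,1]$ into finitely many intervals on which $y(u)$ stays in one leg or in the triangle. On each interval, the geodesic from $y_a$ to $y(u)$ consists of a fixed polygon of length $R\ge0$, ending at a point $o$, followed by the segment $[o,y(u)]$. Write $y(u)=o+rn$ with $|n|=1$, and $\dot y=\alpha n+\beta n^\perp$. The integrand in (12) is

$$W(\alpha,\beta)=F(\alpha n+\beta n^\perp)-\nabla F(n)\cdot(\alpha n+\beta n^\perp).$$

This function is nonnegative, convex and positively homogeneous, and $W(\alpha,0)=2\kappa\max(-\alpha,0)$.

For fixed $\alpha$, it is smallest at $\beta=0$. This is clear when $\alpha\ge0$. When $\alpha<0$, evenness of $\nabla g$ gives

$$\partial_\beta W(\alpha,0)=(\nabla F(-n)-\nabla F(n))\cdot n^\perp=-2\kappa\,n\cdot n^\perp=0.$$

Apart from finitely many values of $u$, there are two cases.

- If $t(R+r)>R$, then $Hy(u)=o+\vartheta rn$, where $\vartheta=(t(R+r)-R)/r\in[0,t]$. Its integrand is $W(t\alpha,\vartheta\beta)$.
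- If $t(R+r)\le R$, then $Hy(u)$ moves along the fixed polygon with signed speed $t\alpha$. Since $F(v)+F(-v)=2\kappa|v|$, its integrand is almost everywhere $2\kappa\max(-t\alpha,0)=W(t\alpha,0)$.

In both cases the integrand is at most $W(t\alpha,t\beta)=tW(\alpha,\beta)$. Integration proves (11).

**The modulus.** Fix one argument of the distance, and measure Lipschitz constants in the other with respect to $d_0$. The function $\ell$ is $9\varepsilon$-Lipschitz, so $G=\ell-\kappa d_Y$ is $17\varepsilon$-Lipschitz. Therefore

$$d^2-d_0^2=\kappa^2d_Y^2+2\kappa d_Y|T|+G^2-2G\,(h'-h)$$

has size $O(\varepsilon d_0^2)$ and pointwise Lipschitz constant $O(\varepsilon d_0)$, with absolute constants. Dividing by $d+d_0$ shows that $d-d_0$ has pointwise Lipschitz constant $O(\varepsilon)$. On the diagonal this follows from $d-d_0\le9\varepsilon d_0$. Since $d_0$ is a geodesic metric, $d-d_0$ is $O(\varepsilon)$-Lipschitz in each argument.

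The cross differences for $d$ and $d_0$ thus differ by $O(\varepsilon)\,d(u,u')$. A configuration admissible in (4) for $d$ and $\delta$ is admissible for $d_0$ and $2\delta$. Proposition 1(b) now gives $\omega(\delta)\le64\delta+c_0\varepsilon$. ∎
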